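\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Constrained quantization on a triangle]{Constrained quantization for the uniform distribution on the base of an equilateral triangle: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In constrained quantization, a probability measure is approximated by finitely many points chosen from a prescribed set. Biteng, Caguiat, Deb, Roychowdhury and Vela Villanueva found the optimal sets of $n$-points and their mean squared errors when the measure is uniform on the base of an equilateral triangle of side $2$ and the points lie on the other two sides. We give a short proof of their theorem, by completing a square and applying the convexity of $t^3$ twice. The argument treats all $n\geq 1$ together and identifies every optimal set. In particular, it proves that the points are shared between the two sides as evenly as possible. The constrained quantization dimension $1$ and coefficient $\frac1{12}$ follow.
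\end{abstract}

\maketitle

\section{Introduction}

Consider a Borel probability measure $P$ on $\mathbb R^2$ with finite second moment, and a nonempty closed set $S\subseteq\mathbb R^2$, called the \emph{constraint}. A nonempty finite set $\alpha\subseteq S$ has \emph{distortion error}
\[V(P;\alpha):=\int\min_{p\in\alpha}\|x-p\|^2\,dP(x),\]
where $\|\cdot\|$ is the Euclidean norm. The \emph{$n$th constrained quantization error} is
\[V_n:=\inf\{V(P;\alpha):\alpha\subseteq S,\ 1\leq\card(\alpha)\leq n\},\]
and any set attaining this infimum is an \emph{optimal set of $n$-points}. Suppose that $V_n$ decreases strictly to a limit $V_\infty$, and let $\kappa>0$. When they exist, the limits
\[D(P):=\lim_{n\to\infty}\frac{2\log n}{-\log(V_n-V_\infty)}
\qquad\text{and}\qquad
\lim_{n\to\infty}n^{2/\kappa}(V_n-V_\infty)\]
are the \emph{constrained quantization dimension} and the \emph{$\kappa$-dimensional constrained quantization coefficient}. These notions are due to Pandey and Roychowdhury \cite{PR1,PR2}. For the classical case $S=\mathbb R^2$, see \cite{GL}.

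From now on, $OAB$ is the equilateral triangle with $O=(0,0)$, $A=(2,0)$ and $B=(1,\sqrt3)$. The measure $P$ is uniform on $OA$, and $S=S_1\cup S_2$, where $S_1=OB$ and $S_2=AB$. This problem was studied by Biteng, Caguiat, Deb, Roychowdhury and Vela Villanueva. Their main theorem \cite[Theorem~3.8]{BCDRV} gives the elements and the error of an optimal set having $\ell\geq3$ elements on $S_1$ and $m\geq3$ on $S_2$. Its proof computes the Voronoi boundaries, expands the error as a rational function, and solves the equations for a critical point. The cases $n\leq5$ are treated separately, and three lemmas exclude sets with too few elements on one side. The relation $|\ell-m|\leq1$ is inferred in \cite[Remark~3.9]{BCDRV} from the symmetry of the error in $\ell$ and $m$, although symmetry alone does not locate a minimum.

We prove instead a sharp lower bound that holds for every nonempty finite subset of $S$. If $\alpha$ has $\ell\geq0$ elements on $S_1$ and $m\geq0$ other elements, then
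\[V(P;\alpha)\geq\frac{1}{12\,(w(\ell)+w(m))^2},
\qquad\text{where } w(t):=\frac{t}{\sqrt{12t^2+1}},\]
and exactly one such set gives equality. Since $w$ is increasing and strictly concave, the best choice is to use all $n$ points and to share them evenly. No critical point equations or separate arguments for small $n$ are needed, and the existence of optimal sets is part of the conclusion. Section~\ref{sec2} contains two elementary facts, Section~\ref{sec3} proves the theorem, and Section~\ref{sec4} deduces the dimension and the coefficient.

\begin{remark}
The formulas for the optimal sets, the errors, the dimension and the coefficient are those of \cite{BCDRV}; our contribution is the proof. Its tools are familiar. Passing along perpendiculars from a line constraint to the support appears in \cite[Section~3]{PR1} and \cite[Note~2.1]{BCDRV}. It is used to reduce to an unconstrained problem in \cite[Proposition~3.4]{PR3} for one line, and in \cite[Section~5.2]{TBKPR} for a discrete measure and two sides of a triangle. Qian \cite{Q} obtains asymptotic bounds for general closed constraints by projection. The estimate of $\sum h_i^3$ in Lemma~\ref{oneside} is the classical argument for the uniform distribution on an interval (see \cite{GL}). Letting the partition vary independently of the points goes back at least to Lloyd \cite{L}. No result of these works is assumed below.
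\end{remark}

\section{Preliminaries}\label{sec2}

For $x\in\mathbb R$, a point $(a,b)\in\mathbb R^2$ and a nonempty finite set $\alpha\subseteq S$, put
\[\rho(x,(a,b)):=(x-a)^2+b^2\qquad\text{and}\qquad\rho(x,\alpha):=\min_{p\in\alpha}\rho(x,p).\]
Thus $V(P;\alpha)=\frac12\int_0^2\rho(x,\alpha)\,dx$. The side $S_1$ consists of the points $(a,a\sqrt3)$ with $0\leq a\leq1$, and completing the square gives
\begin{equation}\label{square}
4\rho(x,(a,a\sqrt3))=3x^2+(x-4a)^2.
\end{equation}
The reflection $R(x,y):=(2-x,y)$ preserves $P$ and exchanges $S_1$ with $S_2$.

\begin{note}\label{order}
Distinct points of $S$ have distinct first coordinates. List the elements of a nonempty finite set $\alpha\subseteq S$ from left to right as $p_1,\dots,p_k$. For $i<j$, the difference $\rho(x,p_i)-\rho(x,p_j)$ is an affine function of $x$ with positive slope. So the index of an element nearest to $(x,0)$ cannot decrease as $x$ increases. Hence, for each $d\geq0$, there are numbers $0=x_0\leq x_1\leq\dots\leq x_k=d$ such that
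\[\rho(x,\alpha)=\rho(x,p_i)\qquad\text{for } x_{i-1}<x<x_i.\]
Some of these intervals may be empty.
\end{note}

The second fact is a case of Radon's inequality \cite{R}.

\begin{prop}\label{radon}
If $y_1,\dots,y_k\geq0$ and $\lambda_1,\dots,\lambda_k>0$, then
\[\sum_{i=1}^k\frac{y_i^3}{\lambda_i^2}\geq\frac{(y_1+\dots+y_k)^3}{(\lambda_1+\dots+\lambda_k)^2},\]
with equality if and only if the ratios $y_i/\lambda_i$ are all equal.
\end{prop}

\begin{proof}
The function $t^3$ is strictly convex on $[0,\infty)$. Apply Jensen's inequality to the numbers $y_i/\lambda_i$ with the weights $\lambda_i/(\lambda_1+\dots+\lambda_k)$.
\end{proof}

\section{Optimal sets of $n$-points for every $n\geq1$}\label{sec3}

Recall that $w(t)=t/\sqrt{12t^2+1}$. We begin with a single side.

\begin{lemma}\label{oneside}
Let $\beta=\{(a_i,a_i\sqrt3):1\leq i\leq k\}$, where $k\geq1$ and $0\leq a_1<\dots<a_k\leq1$. Then, for $0\leq d\leq2$,
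\[\int_0^d\rho(x,\beta)\,dx\geq\frac{d^3}{48\,w(k)^2}.\]
When $d>0$, equality holds if and only if $a_i=\frac{(2i-1)d}{8k}$ for all $i$.
\end{lemma}

\begin{proof}
Divide $[0,d]$ as in Note~\ref{order}, and let $h_i$ and $c_i$ be the length and the midpoint of $[x_{i-1},x_i]$. By \eqref{square} and Proposition~\ref{radon} with all $\lambda_i=1$,
\[4\int_0^d\rho(x,\beta)\,dx
=d^3+\sum_{i=1}^k\Big(\frac{h_i^3}{12}+h_i(c_i-4a_i)^2\Big)
\geq d^3+\frac{d^3}{12k^2}=\frac{d^3}{12\,w(k)^2}.\]
Let $d>0$. Equality forces $h_i=d/k$ for all $i$, and then $4a_i=c_i=\frac{(2i-1)d}{2k}$. Conversely, for these $a_i$, identity \eqref{square} shows that the nearest element changes at the points $x_i=id/k$, so equality holds.
\end{proof}

Given integers $\ell,m\geq0$, not both zero, put
\begin{equation}\label{uv}
W:=w(\ell)+w(m),\qquad u:=\frac1{2W\sqrt{12\ell^2+1}},\qquad v:=\frac1{2W\sqrt{12m^2+1}},
\end{equation}
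and define
\[\alpha_{\ell,m}:=\{(a_i,a_i\sqrt3):1\leq i\leq\ell\}\cup\{(b_j,(2-b_j)\sqrt3):1\leq j\leq m\},\]
where $a_i=\frac{(2i-1)u}2$ and $b_j=2-\frac{(2j-1)v}2$. Since $\ell u+mv=\frac12$, we have $0<a_i<\frac12$ and $\frac32<b_j<2$. So $\alpha_{\ell,m}$ has exactly $\ell$ elements on $S_1$ and $m$ on $S_2$, and it does not contain $B$.

\begin{prop}\label{twosides}
Let $\alpha\subseteq S$ be a nonempty finite set with $\card(\alpha\cap S_1)=\ell$ and $\card(\alpha\setminus S_1)=m$. Then
\[V(P;\alpha)\geq\frac1{12W^2},\]
with equality if and only if $\alpha=\alpha_{\ell,m}$.
\end{prop}

\begin{proof}
If $m=0$ or $\ell=0$, this is Lemma~\ref{oneside} with $d=2$, applied to $\alpha$ or to $R(\alpha)$. Otherwise, $\beta:=\alpha\cap S_1$ and $\gamma:=R(\alpha\setminus S_1)$ are nonempty subsets of $S_1$. For any $d\in[0,2]$, assigning $[0,d]$ to $\alpha\cap S_1$ and $[d,2]$ to $\alpha\setminus S_1$ gives
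\begin{equation}\label{split}
2V(P;\alpha)\leq\int_0^d\rho(x,\beta)\,dx+\int_0^{2-d}\rho(x,\gamma)\,dx.
\end{equation}
The elements on $S_1$ are the $\ell$ leftmost elements of $\alpha$. By Note~\ref{order}, applied to $\alpha$ on $[0,2]$, equality therefore holds in \eqref{split} for $d=x_\ell$. For this $d$, Lemma~\ref{oneside} and Proposition~\ref{radon} yield
\begin{equation}\label{chain}
96\,V(P;\alpha)\geq\frac{d^3}{w(\ell)^2}+\frac{(2-d)^3}{w(m)^2}\geq\frac8{W^2},
\end{equation}
which is the required bound.

The second inequality in \eqref{chain} is an equality exactly when
\[d=\frac{2w(\ell)}W=4\ell u\qquad\text{and}\qquad 2-d=\frac{2w(m)}W=4mv.\]
Both numbers are positive. So if the first inequality is an equality too, Lemma~\ref{oneside} shows that the elements of $\beta$ and $\gamma$ have first coordinates $\frac{(2i-1)u}2$ and $\frac{(2j-1)v}2$, respectively. That is, $\alpha=\alpha_{\ell,m}$. Conversely, for $\alpha=\alpha_{\ell,m}$, take $d=4\ell u$ in \eqref{split}. The equality case of Lemma~\ref{oneside} then gives $96\,V(P;\alpha)\leq8/W^2$, so the bound is attained.
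\end{proof}

It remains to choose $\ell$ and $m$.

\begin{theorem}\label{main}
Let $P$ be uniform on $OA$, let $S=OB\cup AB$, and let $n\geq1$. The optimal sets of $n$-points are exactly the sets $\alpha_{\ell,m}$ with $\ell+m=n$ and $|\ell-m|\leq1$. Thus there is one optimal set for even $n$, and there are two, mirror images of each other, for odd $n$. For these $\ell$ and $m$,
\[V_n=\frac1{12}\left(\frac{\ell}{\sqrt{12\ell^2+1}}+\frac{m}{\sqrt{12m^2+1}}\right)^{-2}.\]
\end{theorem}

\begin{proof}
By Proposition~\ref{twosides}, the optimal sets are those $\alpha_{\ell,m}$ for which $W=w(\ell)+w(m)$ is largest among the finitely many pairs with $1\leq\ell+m\leq n$, and then $V_n=1/(12W^2)$. Since
\[w'(t)=(12t^2+1)^{-3/2},\]
the increments $w(k+1)-w(k)$, $k\geq0$, are positive and strictly decreasing. Hence $W$ increases strictly when a point is added. If $|\ell-m|\geq2$, it also increases strictly when a point is moved from the side with more points to the other side. So a maximizing pair has $\ell+m=n$ and $|\ell-m|\leq1$. These conditions determine the pair up to order, and the order does not affect $W$.
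\end{proof}

\begin{remark}
Substituting the value of $W$ in \eqref{uv}, and expanding the square in Theorem~\ref{main}, we get
\begin{gather*}
u=\frac1{2\Big(\ell+m\sqrt{\frac{12\ell^2+1}{12m^2+1}}\Big)},\qquad
v=\frac1{2\Big(m+\ell\sqrt{\frac{12m^2+1}{12\ell^2+1}}\Big)},\\[4pt]
V_n=\frac{(12\ell^2+1)(12m^2+1)}{12\Big(24\ell^2m^2+\ell^2+m^2+2\ell m\sqrt{(12\ell^2+1)(12m^2+1)}\Big)}.
\end{gather*}
These are the formulas of \cite[Theorem~3.8]{BCDRV}, where $\ell,m\geq3$ is assumed. Theorem~\ref{main} also covers the cases $n\leq5$, Lemmas~3.5--3.7 and Remark~3.9 of that paper.
\end{remark}

Taking $\ell=m=n/2$ gives the following.

\begin{corollary}\label{even}
If $n\geq2$ is even, then the optimal set of $n$-points has $u=v=\frac1{2n}$, and
\[V_n=\frac14+\frac1{12n^2}.\]
\end{corollary}

\begin{exam}
For $n=1$, the optimal sets are $\alpha_{1,0}=\{(\frac14,\frac{\sqrt3}4)\}$ and $\alpha_{0,1}=\{(\frac74,\frac{\sqrt3}4)\}$, and $V_1=\frac{13}{12}$. For $n=7$, they are $\alpha_{4,3}$ and $\alpha_{3,4}$, and
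\[V_7=\frac1{12}\Big(\frac4{\sqrt{193}}+\frac3{\sqrt{109}}\Big)^{-2}=\frac{21037}{41772+288\sqrt{21037}}.\]
Both values agree with \cite{BCDRV}.
\end{exam}

\section{Constrained quantization dimension and coefficient}\label{sec4}

We finish by recovering \cite[Theorems~4.1 and~4.2]{BCDRV}.

\begin{theorem}
For $P$ and $S$ as in Theorem~\ref{main}, we have $V_\infty=\frac14$ and $D(P)=1$, and the $1$-dimensional constrained quantization coefficient is $\frac1{12}$.
\end{theorem}

\begin{proof}
Every optimal set of $n$-points has exactly $n$ elements, so $V_n$ is strictly decreasing. For $n\geq2$, each of the sets $\{n-1,n\}$ and $\{n,n+1\}$ contains a positive even integer. Corollary~\ref{even} therefore gives
\[\frac1{12(n+1)^2}\leq V_n-\frac14\leq\frac1{12(n-1)^2}.\]
Hence $V_\infty=\frac14$ and $n^2(V_n-V_\infty)\to\frac1{12}$. Taking logarithms, $-\log(V_n-V_\infty)=2\log n+O(1)$, and so $D(P)=1$.
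\end{proof}

\begin{thebibliography}{BCDRV}

\bibitem[BCDRV]{BCDRV} P. Biteng, M. Caguiat, D. Deb, M.K. Roychowdhury and B. Vela Villanueva, \emph{Constrained quantization for a uniform distribution}, Houston J. Math., to appear; arXiv:2312.16615.

\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem[L]{L} S.P. Lloyd, \emph{Least squares quantization in PCM}, IEEE Trans. Inform. Theory 28 (1982), 129--137.

\bibitem[PR1]{PR1} M. Pandey and M.K. Roychowdhury, \emph{Constrained quantization for probability distributions}, arXiv:2305.11110.

\bibitem[PR2]{PR2} M. Pandey and M.K. Roychowdhury, \emph{Constrained quantization for the Cantor distribution}, J. Fractal Geom. 11 (2024), 319--341.

\bibitem[PR3]{PR3} M. Pandey and M.K. Roychowdhury, \emph{Constrained quantization for a uniform distribution with respect to a family of constraints}, arXiv:2309.11498 (numbering as in the version with this title).

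\bibitem[Q]{Q} C. Qian, \emph{Asymptotics of constrained quantization for compactly supported measures}, arXiv:2505.10801.

\bibitem[R]{R} J. Radon, \emph{Theorie und Anwendungen der absolut additiven Mengenfunktionen}, Sitzungsber. Akad. Wiss. Wien 122 (1913), 1295--1438.

\bibitem[TBKPR]{TBKPR} P. Tamrakar, B. Bimpong, S.K. Katiyar, S. Pandit and M.K. Roychowdhury, \emph{Optimal sets and quantization errors under geometric constraints for discrete distributions}, arXiv:2507.07923.

\end{thebibliography}

\end{document}
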